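\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Rs}{R_{\mathrm{SBD}}}
\newcommand{\Rg}{R_{\mathrm{GBD}}}
\newcommand{\head}[1]{\underline{\textbf{#1:}}}

\title{Decentralized Caching with Distinct Cache Capacities:
A Short Proof by Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server holding $N$ files of equal length serves $K$ users over an
error-free shared link. The users have cache capacities
$M_1\le\cdots\le M_K<N$ and fill their caches without coordination.
A short, self-contained proof is given of the theorem of Mohammadi Amiri,
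Yang and G\"und\"uz on the delivery rate achievable for large files when
$N<K$. Each file is written as a square-free polynomial with one variable
per user, and a single substitution, which is its own inverse, is used for
both encoding and decoding. The argument yields the rate
$\sum_{i=1}^{\min\{N,K\}}\prod_{j=1}^{i}(1-M_j/N)$. This rate never exceeds
theirs, and is strictly smaller when $M_1>0$, $N\ge2$ and $K\ge N+3$.
It is also shown to be optimal for the standard placement, in which every
user independently caches a uniformly random part of every file.
\end{abstract}

\section{Introduction}\label{s:intro}

Storage at user terminals can be filled while a network is idle, and then
used to relieve the network when it is busy. In the model of Maddah-Ali and
Niesen \cite{MNcen}, the caches are filled in a \textit{placement phase},
before the demands are known, and all the demands are then met by one
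broadcast in a \textit{delivery phase}. The length of this broadcast,
measured in files, is the \textit{delivery rate}.

In \textit{decentralized} caching \cite{MNdec}, each user stores random
bits of each file, and the server sends one XOR for each nonempty set of
users. Some of these messages are redundant when demands coincide. For
equal cache capacities, Yu, Maddah-Ali and Avestimehr \cite{YMA} choose one
\textit{leader} for each requested file, and show by a parity count that
the messages involving a leader determine all the others. Their method has
been extended to demands for linear combinations of files \cite{WanSLFR},
and to files of unequal popularity or size \cite{DengDong}.

Distinct cache capacities were studied by Wang, Li, Tian and Liu
\cite{Wang}, who pad the terms of each XOR with zeros and compute the
resulting rate. Mohammadi Amiri, Yang and G\"und\"uz
\cite[Theorem~1]{AYG} obtained a smaller rate, recalled in \eqref{e:gbd}
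below, when users outnumber files; see also \cite{AYGconf}. Theirs is the
only earlier proof of this theorem that we know. It uses a group-based
decentralized (GBD) scheme with two delivery procedures. One has three
parts, including chains of XORs within and between groups of users, and the
other sends random linear combinations. Each rate is maximized over the
demands, and the first is evaluated by subtracting two corrections from the
formula of \cite{Wang}. Simply applying \cite{YMA} to the padded messages
does not give the theorem (Remark~\ref{r:yma}).

In this paper we prove the theorem with a single message,
\[
X=\sum\nolimits_i z_{\ell_i}\,\sigma(w_i).
\]
Here $w_i$ is the $i$-th requested file written as a polynomial, $\ell_i$
is the user with the smallest cache among those who request it, and
$\sigma$ is a linear substitution of the variables $z_k$. The users can
decode because $\sigma$ is its own inverse. The message is short because
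$\sigma$ never lowers the index of a variable. No case distinction, random
linear code or previously computed rate is needed. The proof gives a
stronger bound than that of \cite{AYG}, and a separate argument shows that
this bound is exact for the random placement. The lower bound for arbitrary
placements in \cite[Theorem~2]{AYG} is not considered here.

Several ingredients are borrowed. The placement and the final decoding step
come from \cite{MNdec}, zero-padding and the ordering of the subfile lengths
from \cite{Wang}, leaders from \cite{YMA}, and the special role of the
smallest cache in each group from \cite{AYG}. Our ring is the exterior
algebra in characteristic two, and the effect of triangular substitutions
on its monomials is familiar from algebraic shifting \cite{Kalai}. Exterior
algebras have been used for distributed storage in \cite{Duursma}, and a
different polynomial representation of files is used for hotplug caching in
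\cite{Tuninetti}. Our lower bound is the standard acyclic argument of index
coding \cite{BarYossef}, which was applied to caching in \cite{WanIndex}.
The contribution of this paper is the delivery by substitution and its
analysis.

Section~\ref{s:model} fixes the model. Section~\ref{s:scheme} describes the
scheme, verifies decoding and states the results. Section~\ref{s:num} gives
a numerical comparison, and Section~\ref{s:conc} concludes. The proof of
the theorem of \cite{AYG} consists of Section~\ref{s:pd} and
Appendix~\ref{a:ach}. The lower bound is proved in Appendix~\ref{a:conv}.

\textit{Notations:} We write $[i:j]$ for $\{i,\dots,j\}$, $|W|$ for the
length of a bit string $W$, and $\mathbb F_2$ for the binary field. The
letters $\cS,\cT,\cV$ always denote subsets of $[1:K]$, and
$z^{\cS}=\prod_{k\in\cS}z_k$.

\section{System Model}\label{s:model}

We use the model of \cite{AYG}. The files $W_1,\dots,W_N$ are independent,
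uniformly distributed strings of $F$ bits. User $U_k$, $k\in[1:K]$, can
store $M_kF$ bits, where
\[
0\le M_1\le\cdots\le M_K<N .
\]
The placement is decentralized: what a user stores depends only on the
files, its own capacity and its own random choices. Afterwards $U_k$
requests $W_{d_k}$. The demand combination $d=(d_1,\dots,d_K)$ and the
positions of the cached bits are known to all parties in the delivery
phase. The server broadcasts one message, and each user decodes from this
message and its own cache.

\begin{definition}
The error probability for $d$ is the probability, over the files and the
placement, that some user $U_k$ fails to recover $W_{d_k}$.
\end{definition}

\begin{definition}
Given a placement rule, a rate $R$ is achievable for $d$ if, with a message
of $RF+o(F)$ bits, the error probability for $d$ can be made to vanish as
$F\to\infty$. The rate is achievable if, under one placement rule, it is
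achievable for every $d$.
\end{definition}

The parameters $N$, $K$ and $M_k$ are fixed as $F$ grows. The $o(F)$ term
is likewise neglected in \cite{AYG}, where subfile lengths are replaced by
their limiting values. Throughout, we put
\[
q_k=1-\frac{M_k}{N},\qquad x_k=\frac{M_k}{N-M_k}=\frac1{q_k}-1 ,
\]
so that $1\ge q_1\ge\cdots\ge q_K>0$ and $0\le x_1\le\cdots\le x_K$.

\section{The Substitution-Based Decentralized Caching (SBD) Scheme}
\label{s:scheme}

The same scheme serves uniform and distinct cache capacities, for all $N$
and $K$. We first describe it, and then give its rate and a lower bound.

\subsection{Placement and Delivery}\label{s:pd}

\head{Placement phase} User $U_k$ stores $\lfloor M_kF/N\rfloor$ bits of
each file, at positions chosen uniformly at random, independently across
users and files. We call this the \textit{random placement}; it is the one
used in \cite{Wang,AYG}. The subfile $W_{i,\cS}$ consists of the bits of
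$W_i$ stored by exactly the users in $\cS$. Its length is close to
$\pi(\cS)F$, where
\begin{equation}\label{e:pi}
\pi(\cS)=\prod_{k\in\cS}(1-q_k)\prod_{k\notin\cS}q_k
=\pi(\emptyset)\prod_{k\in\cS}x_k .
\end{equation}

\head{Delivery phase} Identify a bit string $b_0b_1\cdots$ with the
polynomial $b_0+b_1t+\cdots\in\mathbb F_2[t]$, so that addition is XOR with
zero-padding. We compute in the commutative ring
\[
\mathbb F_2[t,z_1,\dots,z_K]/(z_1^2,\dots,z_K^2).
\]
Each element is uniquely a sum $\sum_{\cS}c_{\cS}z^{\cS}$ with coefficients
$c_{\cS}\in\mathbb F_2[t]$. File $W_i$ is represented by
\[
w_i=\sum\nolimits_{\cS}W_{i,\cS}\,z^{\cS}.
\]

Suppose that $N'$ different files are requested. Let $\cG_i$ be the group
of users requesting $W_i$, and call $\ell_i=\min\cG_i$ its leader. Number
the files so that the requested ones are $W_1,\dots,W_{N'}$, with
$\ell_1<\cdots<\ell_{N'}$. Let $\sigma$ be the substitution
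\[
z_{\ell_i}\ \longmapsto\ g_i=\sum_{k\in\cG_i}z_k,\qquad i\in[1:N'],
\]
which fixes $t$ and all the other variables. It is a well-defined ring
homomorphism, since $g_i^2=0$ in characteristic two. The sum
$g_i+z_{\ell_i}$ involves no leader and is therefore fixed, so
$\sigma(g_i)=z_{\ell_i}$. Hence $\sigma$ is its own inverse. The server
broadcasts the coefficients of
\begin{equation}\label{e:X}
X=\sum_{i=1}^{N'}z_{\ell_i}\,\sigma(w_i).
\end{equation}

To decode, each user computes
\begin{equation}\label{e:dec}
\sigma(X)=\sum_{i=1}^{N'}g_iw_i=\sum_{k=1}^{K}z_kw_{d_k},
\end{equation}
in which the coefficient of $z^{\cV}$ is
$\sum_{v\in\cV}W_{d_v,\cV\setminus\{v\}}$. If $k\in\cV$, then $U_k$ has
stored every term with $v\ne k$, and so obtains
$W_{d_k,\cV\setminus\{k\}}$. These are all the subfiles of $W_{d_k}$ that
it lacks.

\subsection{Distinct Cache Capacities}\label{s:rate}

Before stating the rate, we look at the demands considered in
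\cite[Example~1]{AYG}.

\begin{exmp}
Let $N=2$, $K=4$ and $d=(1,2,1,2)$. Then $\sigma$ sends $z_1$ to $z_1+z_3$
and $z_2$ to $z_2+z_4$. With $A_k=W_{1,\{k\}}$ and $B_k=W_{2,\{k\}}$, the
part of $X$ of degree two in the $z_k$ is
\begin{align*}
&(A_2+B_1)z_1z_2+(A_1+A_3)z_1z_3+(A_2+A_4)z_1z_4\\
&\qquad+(B_1+B_3)z_2z_3+(B_2+B_4)z_2z_4 .
\end{align*}
These five coefficients are the five messages of Part~2 in that example.
The substitution has added $A_1$ to $A_3$, for instance. Asymptotically
this costs nothing, because $M_1\le M_3$. Nothing is sent for the pair
$\{3,4\}$, yet the coefficient of $z_3z_4$ in $\sigma(X)$ is
\[
(A_2+B_1)+(A_2+A_4)+(B_1+B_3)=A_4+B_3,
\]
which is the XOR that $U_3$ and $U_4$ need.\qed
\end{exmp}

\head{Delivery rate analysis} In general, $\sigma$ adds to a subfile only
subfiles that are asymptotically no longer. The message \eqref{e:X}
therefore costs as much as serving the leaders alone. Define
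\begin{equation}\label{e:rates}
R(d)=\sum_{j=1}^{N'}q_{\ell_1}\cdots q_{\ell_j},\qquad
\Rs=\!\!\sum_{j=1}^{\min\{N,K\}}\!\!q_1\cdots q_j .
\end{equation}
For $N<K$, the rate in \cite[Theorem~1]{AYG} is
\begin{equation}\label{e:gbd}
\Rg=\min\Big\{\sum_{i=1}^{K}q_1\cdots q_i-\Delta R_1-\Delta R_2,\
\sum_{i=1}^{N}q_i\Big\},
\end{equation}
where
\begin{align*}
\Delta R_1&=(K-N)\,q_1\cdots q_K,\\
\Delta R_2&=q_1\cdots q_K\sum_{k=1}^{K-N}(k-1)\,x_{N+k}.
\end{align*}

\begin{theorem}\label{t:ach}
Consider $N$ files and $K$ users with cache capacities
$0\le M_1\le\cdots\le M_K<N$, under the random placement.
\begin{enumerate}
\item[(a)] The rate $R(d)$ is achievable for each demand combination $d$,
and $R(d)\le\Rs$. Hence $\Rs$ is achievable.
\item[(b)] If $N<K$, then $\Rs\le\Rg$. Hence $\Rg$ is achievable.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{a:ach}.
\end{proof}

\head{Comparison with the state-of-the-art} Part~(b) contains
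\cite[Theorem~1]{AYG}, with the same hypotheses and the same placement. Its
proof also shows that $\Rs<\Rg$ when $M_1>0$, $N\ge2$ and $K\ge N+3$. For
$N\ge K$, $\Rs$ is the rate of \cite{Wang}. For equal capacities, $R(d)$ is
the decentralized rate of \cite{YMA}, and \eqref{e:dec} takes the place of
the parity count in \cite[Lemma~1]{YMA}.

\begin{remark}\label{r:yma}
It is not enough to take the zero-padded XORs of \cite{Wang}, whose total
rate is $\sum_{i=1}^Kq_1\cdots q_i$, and omit those without a leader as in
\cite{YMA}. Let $N=2$, $K=4$, $M_3<M_4$ and $d=(1,1,1,2)$. However the
leaders are chosen, the other two users lie in $\{1,2,3\}$. The omitted
messages thus have total rate at most $2\pi(\emptyset)+\pi(\{3\})$. This is
less than $\Delta R_1+\Delta R_2=2\pi(\emptyset)+\pi(\{4\})$, so the rate
of the remaining messages exceeds $\Rg$.
\end{remark}

\subsection{Lower Bound on the Delivery Rate}

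The next result is not used in the proof of Theorem~\ref{t:ach}. It shows
that the delivery phase cannot be improved unless the placement is changed.

\begin{theorem}\label{t:conv}
Under the random placement, and for every demand combination $d$, no rate
below $R(d)$ is achievable for $d$. Consequently, $\Rs$ is the least rate
achievable under this placement.
\end{theorem}

\begin{proof}
See Appendix~\ref{a:conv}.
\end{proof}

\section{Numerical Results}\label{s:num}

Table~\ref{tab} evaluates the rate formulas for $N=2$, $M_1=M_2=1/2$, and
$M_k=1$ for $k\ge3$. The GBD rate grows with $K$ until it reaches
$q_1+q_2=3/2$. The rate $\Rs$ depends only on the $N$ smallest caches, and
stays at $21/16$.

\begin{table}[!ht]
\centering
\caption{Worst-case delivery rate versus the number of users}
\label{tab}
\begin{tabular}{lcccc}
\hline
 & $K=4$ & $K=5$ & $K=6$ & $K=7$\\
\hline
Zero-padding \cite{Wang} & 1.7344 & 1.8047 & 1.8398 & 1.8574\\
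$\Rg$ \cite{AYG}         & 1.3125 & 1.3828 & 1.4883 & 1.5000\\
$\Rs$                    & 1.3125 & 1.3125 & 1.3125 & 1.3125\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{s:conc}

Under the random placement, one substitution lets the server satisfy all
users at the rate needed for the users with the smallest cache in each
group. This gives a short proof of the achievability theorem of \cite{AYG},
and, together with the acyclic bound, the exact delivery rate of this
placement for every demand combination. No optimality is claimed among
other placements, coded ones in particular.

\appendices

\section{Proof of Theorem \ref{t:ach}}\label{a:ach}

\textit{Part (a).} Decoding from $X$ was verified in \eqref{e:dec}, so it
remains to count bits. The length $|W_{i,\cS}|$ is a sum of $F$ indicators,
each of mean $\pi(\cS)+O(1/F)$. They are nonpositively correlated, since
the users sample independently of one another and without replacement, so
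the variance is at most $F$. By Chebyshev's inequality, with probability
tending to one,
\begin{equation}\label{e:lln}
\big|\,|W_{i,\cS}|-\pi(\cS)F\,\big|\le F^{2/3}
\quad\text{for all $i$ and $\cS$}.
\end{equation}

Let $X_{\cV}$ be the coefficient of $z^{\cV}$ in \eqref{e:X}. If $\cV$
contains no leader, then $X_{\cV}=0$ and is not sent. Otherwise, let
$\ell_j$ be the smallest leader in $\cV$. A subfile $W_{i,\cS}$ can occur
in $X_{\cV}$ only if $\ell_i\in\cV$ and $z^{\cV\setminus\{\ell_i\}}$ occurs
in $\sigma(z^{\cS})$. Each leader is the smallest member of its group, so
this monomial arises from $z^{\cS}$ by replacing each variable with one of
equal or larger index. Since the $x_k$ are nondecreasing and
$\ell_j\le\ell_i$, formula \eqref{e:pi} gives
\[
\pi(\cS)\le\pi(\cV\setminus\{\ell_i\})\le\pi(\cV\setminus\{\ell_j\}).
\]
The server sends the first
$\lfloor\pi(\cV\setminus\{\ell_j\})F+F^{2/3}\rfloor$ bits of $X_{\cV}$.
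Whenever \eqref{e:lln} holds, all later bits are zero, so every user learns
$X$ and decodes correctly.

As $\cV$ runs over the sets whose smallest leader is $\ell_j$, the set
$\cT=\cV\setminus\{\ell_j\}$ runs once over the sets that avoid
$\ell_1,\dots,\ell_j$. Since $\pi$ is a product distribution,
\begin{equation}\label{e:sum}
\sum_{\cT:\ \ell_1,\dots,\ell_j\notin\cT}\pi(\cT)
=q_{\ell_1}\cdots q_{\ell_j}.
\end{equation}
Summing over $j$, the server sends at most $R(d)F+2^KF^{2/3}$ bits.
Finally, $\ell_j\ge j$ and $N'\le\min\{N,K\}$, so $R(d)\le\Rs$.

\textit{Part (b).} Let $N<K$. Clearly $\Rs\le\sum_{i=1}^Nq_i$. For the
other term in \eqref{e:gbd}, note that
\begin{equation}\label{e:bern}
\frac{q_1\cdots q_i}{q_1\cdots q_K}=\prod_{k>i}(1+x_k)\ge1+\sum_{k>i}x_k .
\end{equation}
Sum this over $i\in[N+1:K]$. On the right, $1$ occurs $K-N$ times and
$x_{N+k}$ occurs $k-1$ times. Hence
\[
\sum_{i=1}^{K}q_1\cdots q_i-\Rs=\sum_{i=N+1}^{K}q_1\cdots q_i
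\ge\Delta R_1+\Delta R_2,
\]
and so $\Rs\le\Rg$.\qed

If $M_1>0$, $N\ge2$ and $K\ge N+3$, both comparisons are strict: we have
$q_1q_2<q_2$, and for $i=N+1$ the product in \eqref{e:bern} has at least
two factors greater than one.

\section{Proof of Theorem \ref{t:conv}}\label{a:conv}

Fix $d$ and a realization of the placement satisfying \eqref{e:lln}. Let
$B$ consist of the subfiles $W_{j,\cT}$ with $j\in[1:N']$ and
$\ell_1,\dots,\ell_j\notin\cT$. By \eqref{e:lln} and \eqref{e:sum},
\[
|B|\ge R(d)F-N2^KF^{2/3}.
\]
Fix also all the bits of the files outside $B$. The string $B$ is still
uniformly distributed.

User $U_{\ell_i}$ stores no bit of $B$ from a file $W_j$ with $j\ge i$. Its
cache is therefore determined by the fixed bits and $W_1,\dots,W_{i-1}$.
Given the broadcast, we can thus run the decoders of
$U_{\ell_1},\dots,U_{\ell_{N'}}$ in turn, building each cache from the
earlier outputs. This recovers $B$ whenever all users decode correctly.

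It follows that a broadcast of $n$ bits allows correct decoding for at most
$2^n$ values of $B$, that is, with probability at most $2^{n-|B|}$. If
$n=RF+o(F)$ with $R<R(d)$, this bound tends to zero uniformly over the
choices fixed above. Since \eqref{e:lln} holds with probability tending to
one, $R$ is not achievable for $d$.

If $d_k=k$ for all $k\le\min\{N,K\}$, then $R(d)=\Rs$. Together with
Theorem~\ref{t:ach}(a), this proves the last assertion.\qed

\begin{thebibliography}{13}

\bibitem{MNcen}
M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,''
\emph{IEEE Trans. Inform. Theory}, vol.~60, no.~5, pp. 2856--2867, 2014.

\bibitem{MNdec}
M.~A. Maddah-Ali and U.~Niesen, ``Decentralized coded caching attains
order-optimal memory-rate tradeoff,'' \emph{IEEE/ACM Trans. Netw.},
vol.~23, no.~4, pp. 1029--1040, 2015.

\bibitem{YMA}
Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``The exact rate-memory
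tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inform.
Theory}, vol.~64, no.~2, 2018; arXiv:1609.07817.

\bibitem{WanSLFR}
K.~Wan, H.~Sun, M.~Ji, D.~Tuninetti, and G.~Caire, ``On optimal load-memory
tradeoff of cache-aided scalar linear function retrieval,''
arXiv:2001.03577, 2020.

\bibitem{DengDong}
Y.~Deng and M.~Dong, ``Decentralized caching under nonuniform file
popularity and size: Memory-rate tradeoff characterization,''
arXiv:2303.03182, 2023.

\bibitem{Wang}
S.~Wang, W.~Li, X.~Tian, and H.~Liu, ``Coded caching with heterogenous
cache sizes,'' arXiv:1504.01123, 2015.

\bibitem{AYG}
M.~Mohammadi Amiri, Q.~Yang, and D.~G\"und\"uz, ``Decentralized caching and
coded delivery with distinct cache capacities,'' arXiv:1611.01579, 2016.

\bibitem{AYGconf}
M.~Mohammadi Amiri, Q.~Yang, and D.~G\"und\"uz, ``Decentralized coded
caching with distinct cache capacities,'' in \emph{Proc. Asilomar Conf.
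Signals, Systems and Computers}, 2016; arXiv:1610.03792.

\bibitem{Kalai}
G.~Kalai, ``Algebraic shifting,'' in \emph{Computational Commutative
Algebra and Combinatorics}, Adv. Stud. Pure Math., vol.~33, 2002,
pp. 121--163.

\bibitem{Duursma}
I.~Duursma, X.~Li, and H.-P. Wang, ``Multilinear algebra for distributed
storage,'' arXiv:2006.08911, 2020.

\bibitem{Tuninetti}
D.~Tuninetti, ``Hotplug coded caching: Embedding the YMA and interference
elimination schemes via Reed--Muller codes,'' arXiv:2611.05772, 2026.

\bibitem{BarYossef}
Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side
information,'' \emph{IEEE Trans. Inform. Theory}, vol.~57, no.~3, 2011.

\bibitem{WanIndex}
K.~Wan, D.~Tuninetti, and P.~Piantanida, ``An index coding approach to
caching with uncoded cache placement,'' \emph{IEEE Trans. Inform. Theory},
vol.~66, no.~3, 2020.

\end{thebibliography}

\end{document}
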